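# Limits on Improving the Pair Matching of Truck Platoons

Claude

*Autonomous unpublished manuscript*

## Abstract

Trucks save fuel by driving in platoons, and the best plan in which each truck joins at most one 2-truck platoon can be found by matching. We study how much better an efficient planner can do in the worst case when a truck may join up to $M$ platoons per trip. We consider general networks with time windows, one constant speed, free waiting at nodes, and the same discount for every platoon member. We measure a method by its *share*: the fraction of the platoon discount of any competing plan that it is sure to keep.

Pair matching has a share between $1/(M+1)$ and $1/M$. For each fixed $M$, we give a polynomial time algorithm whose share is $(2-o(1))/M$ as $M$ grows. For $M\ge3$, we prove that no polynomial time algorithm has a share above $2/M$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under this assumption, the guarantee of pair matching can be improved by a factor that tends to two, and asymptotically by no more. We also show that exact optimization is polynomial for $M=1$ with any platoon size, and NP-hard for every $M\ge2$.

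## 1 Introduction

A truck in a platoon meets less air resistance and burns less fuel. To obtain this discount, it has to be on the same road at the same time as a partner. A truck that changes partners can platoon over more of its trip, but each change ties its schedule to that of another truck.

Bhoopalam et al. (2020) study this trade-off in the platoon routing problem with time windows (PRP-TW). They allow at most $N$ trucks per platoon and at most $M$ platoons per trip, and solve the setting $(N,M)=(2,1)$ in polynomial time by matching trucks in pairs. On their Dutch highway instances, pair matching obtains about 90 percent of the savings of the least restricted setting they test. This leaves open what pair matching guarantees when partner changes are allowed, and whether another efficient method can guarantee more.

In this paper, we answer both questions up to lower-order terms in $M$. Suppose a plan covers distance $D$, of which $W$ is driven in platoons at a fraction $\rho$ of the normal cost. It then costs $D-(1-\rho)W$. An algorithm has *share* $\varphi$ if its cost is at most $D-\varphi(1-\rho)W$ for every such plan. A share bounds the ratio to the optimal cost. When an optimal plan makes no detours, it is also a guaranteed fraction of the optimal savings.

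We make four contributions, all in the model of Section 3.

First, the share of pair matching lies between $1/(M+1)$ and $1/M$ for every $N$ (Theorems 1 and 5).

Second, for every fixed $M\ge2$, we give a deterministic polynomial time algorithm with share at least
$$\frac2M\Big(1-\frac{1+\ln M}{M}\Big).$$
It uses only 2-truck platoons but competes with platoons of any size (Theorem 3).

Third, for every $M\ge3$, no polynomial time algorithm has a share above $2/M$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The corresponding limits hold for the cost ratio and for the fraction of savings. They apply to two-way networks with tight time windows and to acyclic one-way networks without deadlines (Theorem 6).

Finally, exact optimization is polynomial for $M=1$ and any $N$, and NP-hard in all other settings (Theorems 2 and 4).

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 treats plans with one platoon per trip. Section 5 presents the new algorithm, and Section 6 the lower bounds. Section 7 concludes.

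## 2 Related literature

Larsson et al. (2015) show that platoon routing is NP-hard when only followers receive a discount and the number of platoons per trip is unrestricted. Xu et al. (2022) note that this problem is APX-hard, and give an approximation scheme for two trucks with speed planning. Luo (2022) gives hardness results and approximation algorithms for scheduling on trees. Chen and Hall (2026) classify the complexity of ordering vehicles within a platoon. None of these papers bounds the achievable quality in terms of the number of platoons per trip.

The closest planning method to ours is that of Van de Hoef et al. (2018). They choose coordination leaders, which keep their default plans, and let each other truck adapt to one leader. They prove that choosing the leaders is NP-hard and use local search. Our algorithm has the same star structure, but it also chooses the routes and schedules of the central trucks.

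Several of our tools come from combinatorial optimization. Our linear program and its rounding follow the approach of Fleischer et al. (2011) to assignment problems. Choosing a random fraction of about $(\ln M)/M$ of the trucks as centers is the classical dominating set argument (Alon and Spencer 2016); see Algor and Alon (1989) for covering graphs by stars.

The constant $2/M$ is known from constraint satisfaction problems with two variables per constraint and at most $M$ constraints per variable. There, a simple algorithm achieves $2/(M+1)$. Lee and Manurangsi (2024) show that this is asymptotically optimal under the Unique Games Conjecture, by sharpening a sampling method of Trevisan (2001). Minzer and Zheng (2024) remove the conjecture. We use their main theorem and the counting argument of Lee and Manurangsi.

Neither direction transfers directly to platooning. A planner does not know which trucks should interact and must pay for detours. A reduction must keep a truck from leaving on its partner's route, and must let almost the whole trip be platooned.

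None of the work above gives an approximation guarantee or a limit on approximation for the $(N,M)$ settings with $M\ge2$, and we are not aware of any other.

## 3 Problem definition and properties

### 3.1 Problem definition

The network is a directed graph $\mathcal G=(\mathcal V,\mathcal A)$ with positive rational arc lengths. The length of an arc is both its travel time and its cost for a truck driving alone. The network is *two-way* if every arc has a reverse arc of the same length. We write $c(u,v)$ for the shortest path distance.

There are $K$ trucks. Truck $k$ has origin $o_k$, destination $d_k$, earliest departure time $a_k$ and deadline $l_k$. Its direct distance is $c_k=c(o_k,d_k)\le l_k-a_k$. An instance has *zero flexibility* if equality holds for all trucks. Trucks may wait at nodes at no cost. The *detour* of a truck is the length of its route minus $c_k$.

A *platoon* is a set of at least two trucks that drive together from a meeting point to a split point. A truck is in at most one platoon at a time. A change of membership starts a new platoon, as does a later reunion of the same trucks. Each member pays $\rho$ per unit distance, for a fixed rational $\rho\in(1/2,1)$.

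A *plan* gives routes, schedules and platoons that respect all time windows. It is an $(N,M)$*-plan* if each platoon has at most $N$ trucks and each truck is in at most $M$ platoons. We allow $N=\infty$. Let $D(P)$ be the total distance of plan $P$, and let $W(P)$ be the distance driven in platoons, summed over all trucks. The cost of $P$ is
$$C(P)=D(P)-(1-\rho)W(P).$$
Its *savings* are $D_0-C(P)$, where $D_0=\sum_kc_k$.

An algorithm has *share* $\varphi\in[0,1]$ in setting $(N,M)$ if, on every instance, it returns an $(N,M)$-plan of cost at most
$$D(P)-\varphi(1-\rho)W(P)\qquad\text{for every $(N,M)$-plan }P. \tag{1}$$
For randomized algorithms, all guarantees refer to expected values.

### 3.2 Basic properties

We first relate the share to the usual performance measures. Define
$$R(\varphi)=\frac{1-\varphi(1-\rho)}{\rho}.$$
This ratio decreases linearly from $R(0)=1/\rho$ to $R(1)=1$.

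**Property 1** *An algorithm with share $\varphi$ has cost at most $R(\varphi)$ times the optimum. If some optimal plan has no detours, as is always the case with zero flexibility, it also obtains at least a fraction $\varphi$ of the optimal savings.*

*Proof.* Apply (1) to an optimal plan and put $\omega=W/D\le1$. The cost ratio is at most $(1-\varphi(1-\rho)\omega)/(1-(1-\rho)\omega)$, which is nondecreasing in $\omega$. If $D=D_0$, the optimal savings are $(1-\rho)W$, and (1) gives savings of at least $\varphi(1-\rho)W$. □

The next observation is essentially Property 3 of Bhoopalam et al. (2020).

**Property 2** *Every plan can be changed into one with platoons of two or three trucks, without changing $D$, $W$ or the number of platoons of any truck.*

*Proof.* Partition each platoon into pairs and at most one triple, all with the original path and schedule. □

## 4 Special cases: one platoon per trip

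By *pair matching* we mean computing an optimal $(2,1)$-plan. This takes polynomial time by Theorem 1 of Bhoopalam et al. (2020).

**Theorem 1** *Pair matching has share $1/(M+1)$ in every setting $(N,M)$.*

*Proof.* Let $P$ be an $(N,M)$-plan. By Property 2, we may assume that its platoons have two or three trucks. Let $w_{ij}$ be the total length of the platoons containing both $i$ and $j$. Put $y_{ij}=1/(M+1)$ if $i$ and $j$ form a 2-truck platoon somewhere. Put $y_{ij}=1/(2(M+1))$ if they are together only in 3-truck platoons, and $y_{ij}=0$ if they are never together.

Each platoon of $i$ accounts for at most $1/(M+1)$ of $\sum_jy_{ij}$, so this sum is at most $M/(M+1)$. For a set $S$ of $n\ge1$ trucks, it follows that
$$\sum_{\{i,j\}\subseteq S}y_{ij}\le\frac{\min\{n(n-1),\,nM\}}{2(M+1)}\le\frac{n-1}2 .$$
Here we use the first term of the minimum for $n\le M+1$ and the second for $n\ge M+1$. A nonnegative vector with sum at most 1 at each vertex, and at most $(n-1)/2$ inside each set of odd size $n$, is a convex combination of matchings (Edmonds 1965). Hence $y$ is such a combination.

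A platoon with $n\in\{2,3\}$ trucks and length $w$ contributes at least $nw/(M+1)$ to $\sum_{\{i,j\}}2w_{ij}y_{ij}$. Some matching of pairs with $w_{ij}>0$ therefore has $\sum2w_{ij}\ge W(P)/(M+1)$.

For each matched pair, let $m$ be the meeting point of its first common platoon and $s$ the split point of its last. Let the two trucks platoon along a shortest path from $m$ to $s$, and wait there until their original arrival time. Everything else is driven alone as in $P$. This is a $(2,1)$-plan.

In $P$, each of the two trucks drove some distance $z\ge\max\{c(m,s),w_{ij}\}$ on the replaced part. It now pays $\rho\,c(m,s)\le z-(1-\rho)w_{ij}$ for that part. The total cost is thus at most $D(P)-(1-\rho)W(P)/(M+1)$. □

With one platoon per trip, the restriction to pairs is not needed for tractability. We use the simplex matching theorem of Anshelevich and Karagiozova (2011). Consider a hypergraph with edges of size two and three and nonnegative rational costs. Suppose that the three pairs inside each 3-edge are also edges, and that their total cost is at most twice the cost of that 3-edge. Then a minimum cost perfect matching can be found in polynomial time.

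**Theorem 2** *For every $N$, an optimal $(N,1)$-plan can be found in polynomial time.*

*Proof.* The case $N=2$ is pair matching. For $N\ge3$, Property 2 lets us restrict attention to pairs and triples. The cost of such a set $S$ is the minimum of
$$\sum_{k\in S}\big(c(o_k,m)+\rho\,c(m,s)+c(s,d_k)\big)$$
over all nodes $m\ne s$ that satisfy
$$\max_{i\in S}\big(a_i+c(o_i,m)\big)+c(m,s)+c(s,d_k)\le l_k\qquad\text{for all }k\in S.$$
We make $S$ an edge whenever such nodes exist. The optimal nodes for a triple are feasible for each of its pairs. Each truck is in two of these pairs, so the cost condition holds.

To allow solo trips, take two copies of this hypergraph and join the two copies of truck $k$ by an edge of cost $2c_k$. A perfect matching describes two plans with the same solo trucks, and its cost is the sum of their costs. Both plans are optimal when the matching is. □

## 5 The star algorithm

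Pair matching forms at most one platoon for every two trucks. We aim for almost one platoon per truck. To this end, a small number of *hosts* change partners repeatedly, while every other truck has at most one partner.

**Theorem 3** *Fix $M\ge2$, a rational $p\in(0,1)$, and a rational $\varphi>0$ with*
$$\varphi\le\frac2M(1-p)\big(1-e^{-pM}\big). \tag{2}$$
*There is a deterministic polynomial time algorithm that returns a $(2,M)$-plan and has share $\varphi$ in setting $(N,M)$ for every $N$. In particular, the share $\frac2M\big(1-\frac{1+\ln M}M\big)$ is attainable.*

### 5.1 Stars

A *star* $\sigma$ consists of a host $h$ and a sequence of $n\le M$ meetings $(j_t,m_t,s_t)$, with $j_t\ne h$ and $m_t\ne s_t$. The trucks $j_t$ are its *guests*, and a guest may occur more than once. We write $j\in\sigma$ if $j$ is a guest.

The host drives along shortest paths through $o_h,m_1,s_1,\dots,m_n,s_n,d_h$. Each guest drives along shortest paths from its origin, through the points of its own meetings in order, to its destination. In meeting $t$, trucks $h$ and $j_t$ platoon from $m_t$ to $s_t$.

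The star is *feasible* if all deadlines are met when each platoon leaves as soon as both trucks are present. No other schedule reaches any of these points earlier. There are at most $K(K|\mathcal V|^2+1)^M$ stars, so for fixed $M$ we can list the feasible ones in polynomial time.

Let $\Delta_\sigma$ be the detour of the host and $\Delta_{\sigma j}$ that of guest $j$. Let $w_{\sigma j}$ be the total length of the meetings of $j$. The *gain* of $j$ is
$$g_{\sigma j}=\max\{0,\;2(1-\rho)w_{\sigma j}-\Delta_{\sigma j}\}.$$
If the host keeps its route and schedule, any subset of the guests can take part. The host loses $\Delta_\sigma$ compared with its direct trip. Each participating guest with positive gain then adds exactly $g_{\sigma j}$ to the savings.

### 5.2 Linear programming formulation

We introduce a variable $x_\sigma\ge0$ for every feasible star and solve

$$\max\ \sum_\sigma x_\sigma\Big(-p\,\Delta_\sigma+\frac\varphi2\sum_{j\in\sigma}g_{\sigma j}\Big) \tag{3}$$
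$$\sum_{\sigma\text{ with host }h}x_\sigma\le1\qquad\text{for every truck }h, \tag{4}$$
$$\sum_{\sigma:\,j\in\sigma}x_\sigma\le M\qquad\text{for every truck }j. \tag{5}$$

Constraints (4) give each truck a probability distribution over the stars it might host. Constraints (5) limit the expected number of invitations that a truck receives. Let $Z$ be the optimal value.

**Lemma 1** *Every $(N,M)$-plan $P$ satisfies $Z\ge D_0-D(P)+\varphi(1-\rho)W(P)$.*

*Proof.* We may assume that each platoon follows a shortest path. Indeed, shortening its path and waiting at the split point lowers $D$ and $W$ by the same amount, which cannot lower the right-hand side. We discard any platoon whose length becomes zero. Let $\Delta_k$ be the detour of truck $k$ in $P$.

Order the members of each platoon cyclically. For each truck $h$, define a star $\sigma_h$ with one meeting for each platoon of $h$, in chronological order. The meeting has the endpoints of that platoon, and its guest is the successor of $h$ in the cyclic order.

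All routes in $\sigma_h$ are shortcuts of routes in $P$, so the meetings can take place at their times in $P$. The star is therefore feasible, with $\Delta_{\sigma_h}\le\Delta_h$ and $\Delta_{\sigma_hj}\le\Delta_j$. Moreover, $\sum_h\sum_{j\in\sigma_h}w_{\sigma_hj}=W(P)$.

Set $x_{\sigma_h}=1$ for all $h$ and all other variables to zero. A truck is a successor exactly once in each of its platoons. It is thus a guest in at most $M$ of these stars, and (4) and (5) hold. The objective value is at least
$$\varphi(1-\rho)W(P)-\Big(p+\frac{\varphi M}2\Big)\sum_k\Delta_k .$$
By (2), we have $p+\varphi M/2\le1$. Since $\sum_k\Delta_k=D(P)-D_0$, the lemma follows. □

### 5.3 Rounding procedure

We turn an optimal solution $x$ into a plan in three steps.

1. Each truck independently becomes a host with probability $p$.
2. Each host independently selects one of its stars, taking $\sigma$ with probability $x_\sigma$. With the remaining probability, it drives directly.
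3. Each non-host joins the selected star that offers it the largest gain, provided that gain is positive. Otherwise it drives directly.

The result is a $(2,M)$-plan.

**Lemma 2** *The expected savings of this plan are at least $Z$.*

*Proof.* The expected total detour of the hosts is $p\sum_\sigma x_\sigma\Delta_\sigma$.

Fix a truck $j$. For $h\ne j$ and $z\ge0$, let $\theta_h(z)$ be the probability that $h$ is a host and offers $j$ a gain above $z$. These events are independent for different $h$, and independent of the role of $j$. Constraint (5) gives $\Theta(z):=\sum_h\theta_h(z)\le pM$. The expected gain realized by $j$ equals
$$(1-p)\int_0^\infty\Big(1-\prod_{h\ne j}\big(1-\theta_h(z)\big)\Big)\,dz. \tag{6}$$
The integrand is at least $1-e^{-\Theta(z)}$. By concavity, this is at least $\Theta(z)(1-e^{-pM})/(pM)$. Furthermore,
$$\int_0^\infty\Theta(z)\,dz=p\sum_{\sigma:\,j\in\sigma}x_\sigma g_{\sigma j}.$$
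By (2), expression (6) is therefore at least $\frac\varphi2\sum_{\sigma:\,j\in\sigma}x_\sigma g_{\sigma j}$. Summing over $j$ and subtracting the host detours gives (3). □

*Proof of Theorem 3.* Lemmas 1 and 2 give (1) in expectation.

The plan depends on $K$ independent choices, one per truck, each with polynomially many outcomes. The integrand in (6) is a step function. After some choices have been fixed, the same formula applies with the corresponding probabilities replaced by 0 or 1. We can thus compute conditional expected savings exactly in polynomial time. Fixing the choices one at a time, without ever lowering this expectation, gives a deterministic algorithm.

At $p=(\ln M)/M$, the right-hand side of (2) equals
$$\frac2M\Big(1-\frac{1+\ln M}M+\frac{\ln M}{M^2}\Big).$$
This strictly exceeds the share in the last claim, so suitable rational $p$ and $\varphi$ exist. □

Table 1 evaluates (2). Taking $p=3/(2M)$ shows that the share exceeds $1/M$ for every $M\ge5$.

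| $M$ | 5 | 10 | 20 | 100 |
|---|---|---|---|---|
| Host probability $p$ | 0.30 | 0.22 | 0.15 | 0.05 |
| Pair matching, at most (Theorem 5) | 1 | 1 | 1 | 1 |
| Star algorithm, at least (Theorem 3) | 1.08 | 1.38 | 1.61 | 1.88 |
| Any polynomial algorithm, at most (Theorem 6) | 2 | 2 | 2 | 2 |

Table 1: Bounds on $M$ times the share; the last row assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$

## 6 Lower bounds

In the networks below, every node has a *level*, and every arc goes up by exactly its length. We use each network in two versions.

- In the *one-way version*, the network is acyclic, and there are no deadlines.
- In the *two-way version*, we add all reverse arcs. We set $a_k$ and $l_k$ equal to the levels of $o_k$ and $d_k$, which gives zero flexibility.

A route that uses a reverse arc misses its deadline. Both versions therefore have the same feasible routes, and all these routes are shortest paths. Hence $D=D_0$ in every plan, and minimizing cost means maximizing $W$. In both versions, we can let each truck be at each node of its route at the time given by the level. Trucks that use the same arc then do so simultaneously.

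### 6.1 Two platoons per trip

**Theorem 4** *For all $N\ge2$ and $M\ge2$, finding an optimal $(N,M)$-plan is NP-hard, even on two-way networks with unit arc lengths and zero flexibility.*

*Proof.* We reduce from three-dimensional matching (Karp 1972). We are given disjoint sets $X,Y,Z$ of size $n$ and a set of triples in $X\times Y\times Z$, with each element in some triple. The question is whether $n$ triples cover all elements.

Create one truck for each element. For each triple $t=(x,y,z)$, create nodes $t_1,t_2,t_3$ at levels $1,2,3$, and add the unit arcs of the three paths
$$o_x\,t_1\,t_2\,t_3\,d_x,\qquad o_y\,t_1\,t_2\,d_y,\qquad o_z\,t_2\,t_3\,d_z .$$
The levels of the origins and destinations follow from these paths.

Each route selects one triple that contains the truck's element. Only the arcs $t_1t_2$ and $t_2t_3$ can carry two trucks, namely $x,y$ and $x,z$ respectively. Thus $W\le4n$. Equality requires the $n$ triples selected by the trucks in $X$ to cover $Y$ and $Z$. Conversely, such a cover gives a $(2,2)$-plan with $W=4n$. □

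### 6.2 A network for labeling problems

A *linked fleet* consists of $K$ trucks and the following data.

- Each truck $k$ has a finite nonempty label set $\Sigma_k$ and belongs to a *group* $\alpha(k)\in\{0,1\}^M$.
- For each *round* $r=1,\dots,M$, the trucks are partitioned into pairs, called *links*. The groups of the two trucks in a round-$r$ link differ exactly in bit $r$.
- Each link has a set of accepted label pairs.

A *labeling* gives each truck one of its labels. It *satisfies* a link if the two labels form an accepted pair. There are $MK/2$ links.

Given an integer $L\ge1$, put $\Lambda=M(L+2)+2$. For each truck $k$, we create an origin $o_k$ at level 0 and a destination $d_k$ at level $\Lambda$. We also create nodes $(k,r,b)$ at level $1+r(L+2)$, for $0\le r\le M$ and $b\in\Sigma_k$. There are three kinds of arcs.

1. Unit arcs lead from $o_k$ to each $(k,0,b)$, and from each $(k,M,b)$ to $d_k$.
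2. An arc of length $L+2$ leads from $(k,r-1,b)$ to $(k,r,b)$.
3. For each round-$r$ link between $k$ and $k'$, and each accepted pair $(b,b')$, there is a *shared arc* of length $L$ between two new nodes. Unit arcs lead to its tail from $(k,r-1,b)$ and $(k',r-1,b')$. Unit arcs lead from its head to $(k,r,b)$ and $(k',r,b')$.

**Lemma 3** *In both versions of this network, every plan has $D=K\Lambda$, and every platoon consists of two linked trucks on one shared arc. The largest value of $W$ is $2L$ times the largest number of links satisfied by a labeling. It is attained by a $(2,M)$-plan.*

*Proof.* A route of truck $k$ visits nodes $(k_r,r,b_r)$ for $r=0,\dots,M$, with $k_0=k_M=k$. In round $r$, either $(k_r,b_r)=(k_{r-1},b_{r-1})$, or $k_r$ is the truck linked to $k_{r-1}$. In the second case, bit $r$ of the group changes. No other round can change it back, so the second case never occurs.

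Each truck therefore stays on its own nodes and keeps one label, and every plan defines a labeling. Only shared arcs can carry more than one truck. A shared arc can carry only the two trucks of its link, and it carries both only if they have its label pair. Hence $W$ is at most $2L$ times the number of satisfied links.

Conversely, take any labeling. Let the trucks follow their labels, using the shared arc for each satisfied link and the arc of length $L+2$ otherwise. This gives a $(2,M)$-plan with one platoon of length $L$ per satisfied link. □

### 6.3 The limit of pair matching

**Theorem 5** *For every $N$, $M$ and $\varepsilon>0$, there is a two-way instance with zero flexibility in which no plan with one platoon per trip obtains more than a fraction $1/M$ of the optimal $(N,M)$ savings. Every such plan costs at least $R(1/M)-\varepsilon$ times the optimum. In particular, the share of pair matching is at most $1/M$.*

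*Proof.* Take one truck in each of the $2^M$ groups. Give each truck a single label, and let all links accept. By Lemma 3, the optimum has $W=MKL$, while a plan with one platoon per trip has $W\le KL$. The cost ratio is at least
$$\frac{\Lambda-(1-\rho)L}{\Lambda-(1-\rho)ML},$$
which tends to $R(1/M)$ as $L\to\infty$. □

In this example, pair matching puts every truck in a platoon. The improvement procedure of Bhoopalam et al. (2020), which reroutes only unmatched trucks, therefore does not help.

### 6.4 The limit of polynomial time algorithms

A *game* is a bipartite graph with edge set $F$, a label set for each vertex, and a set of accepted label pairs for each edge. Its *value* is the largest fraction of edges that one labeling satisfies. We use Theorem 1.3 of Minzer and Zheng (2024) in the following form.

> For all $\eta,\tau\in(0,1)$, there are arbitrarily large $q$ for which it is NP-hard to distinguish games of value at least $1-\tau$ from games of value at most $q^{-(1-\eta)}$, where all label sets have size at most $q$.

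The next lemma turns a game into a linked fleet. Its proof is in Appendix A.

**Lemma 4** *Fix $M\ge3$, $\eta\in(0,1/2)$ and $q$ with $q^\eta\ge e^3M$. From a game with label sets of size at most $q$, we can sample a linked fleet in polynomial time such that:*

*(a) if the value is at least $1-\tau$, some labeling satisfies at least $(1-\tau)MK/2$ links;*

*(b) if the value is at most $q^{-(1-\eta)}$, then with probability at least $0.99$ every labeling satisfies at most $K/(1-2\eta)$ links.*

**Theorem 6** *Fix $N\ge2$, $M\ge3$ and $\varphi\in(2/M,1]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm for setting $(N,M)$, deterministic or randomized, guarantees any of the following:*

*(i) share $\varphi$;*

*(ii) a fraction $\varphi$ of the optimal savings;*

*(iii) cost at most $R(\varphi)$ times the optimum.*

*This holds on two-way networks with zero flexibility, and on acyclic one-way networks without deadlines.*

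*Proof.* Choose a rational $\varepsilon$ with $0<\varepsilon\le(\varphi-2/M)/4$, and put $\tau=\varepsilon/2$. Choose $\eta\in(0,1/2)$ and $L$ such that
$$\frac{2}{M(1-2\eta)}\le\frac2M+\varepsilon,\qquad\frac{ML}\Lambda\ge1-\frac\varepsilon2 .$$
Take $q$ from the theorem of Minzer and Zheng, large enough for Lemma 4. Given a game, sample the linked fleet and build its network. The network has polynomial size, since $M$, $q$ and $L$ are constants.

If the game has high value, Lemmas 3 and 4 give a $(2,M)$-plan with
$$W\ge(1-\tau)MKL\ge(1-\varepsilon)D_0. \tag{7}$$
If it has low value, then with probability at least $0.99$ every plan has
$$W\le\frac{2KL}{1-2\eta}\le\Big(\frac2M+\varepsilon\Big)D_0. \tag{8}$$

Suppose that an algorithm has one of the three guarantees, and that (7) holds. Let $W'$ be the platoon distance of its output, which costs $D_0-(1-\rho)W'$. Under (i) or (ii), we have $\mathbb E W'\ge\varphi(1-\varepsilon)D_0$. Under (iii), the expected cost is at most
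$$R(\varphi)\big(\rho+(1-\rho)\varepsilon\big)D_0\le\Big(1-\varphi(1-\rho)+\frac{(1-\rho)\varepsilon}\rho\Big)D_0,$$
so $\mathbb EW'\ge(\varphi-\varepsilon/\rho)D_0$. As $\rho>1/2$, in all three cases
$$\mathbb EW'\ge(\varphi-2\varepsilon)D_0\ge\Big(\frac2M+2\varepsilon\Big)D_0 .$$

Since $W'\le D_0$, the output violates (8) with probability at least $\varepsilon$. We run the algorithm $\lceil3/\varepsilon\rceil$ times and declare the value high if some output violates (8). The error probability is at most $e^{-3}$ for games of high value and at most $0.01$ for games of low value. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## 7 Concluding remarks

We compared pair matching with the best that polynomial time planning can guarantee when trucks may join $M$ platoons. The share of pair matching is asymptotically $1/M$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best attainable share is asymptotically $2/M$. This share is reached with 2-truck platoons in which only the hosts change partners.

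Several questions remain. Our bounds leave a gap for each individual $M\ge2$, and the gap is wide for small $M$. The star algorithm is polynomial only for fixed $M$, because it lists all stars. Finally, Theorem 6 is a worst-case result on constructed networks. It does not exclude better guarantees on planar networks, or on two-way networks without deadlines.

## A Sampling a linked fleet

We prove Lemma 4. The union bound follows Lee and Manurangsi (2024). We sample permutations instead of individual edges, so that the links have the structure required in Section 6.2 for every $M\ge3$.

*Construction.* Delete the isolated vertices of the game. Create a truck $(\alpha,f)$ in group $\alpha$ for each $\alpha\in\{0,1\}^M$ and $f\in F$, so that $K=2^M|F|$. Call $\alpha$ *even* if it has an even number of ones. The *type* of truck $(\alpha,f)$ is the left endpoint of $f$ if $\alpha$ is even, and the right endpoint otherwise. The truck has the label set of its type.

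For each even $\alpha$ and each round $r$, let $\alpha'$ be $\alpha$ with bit $r$ flipped. For every vertex $v$ of the game, draw a uniformly random permutation $\pi_v$ of the edges incident to $v$. All permutations are independent, and new ones are drawn for each $(\alpha,r)$. For each edge $f=(u,v)$, create a round-$r$ link between the trucks
$$\big(\alpha,\pi_u(f)\big)\quad\text{and}\quad\big(\alpha',\pi_v(f)\big).$$
These trucks have types $u$ and $v$, and the link accepts the same label pairs as $f$. We index it by $(\alpha,r,f)$. Every truck is in exactly one link per round, so this is a linked fleet.

*Proof of (a).* Take a best labeling of the game and give every truck the label of its type. Link $(\alpha,r,f)$ is then satisfied exactly when $f$ is.

*Proof of (b).* Put $\gamma=q^{-(1-\eta)}$, and fix a labeling of the trucks before the permutations are drawn. For an index $i=(\alpha,r,f)$ with $f=(u,v)$, consider a uniformly random truck of type $u$ in group $\alpha$ and an independent one of type $v$ in group $\alpha'$. Let $p_i$ be the probability that $f$ accepts their labels.

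For fixed $(\alpha,r)$, the sum of the $p_i$ is the expected number of edges satisfied by a random labeling of the game. In that labeling, each vertex copies the label of a random truck of its type in $\alpha$ or $\alpha'$. This sum is at most $\gamma|F|$. Summing over the $M2^{M-1}$ choices of $(\alpha,r)$ gives
$$\sum_ip_i\le\gamma MK/2. \tag{9}$$

Next, consider $j$ distinct arguments of a random permutation of $n$ elements. The probability that they take any prescribed values is at most
$$\frac1{n(n-1)\cdots(n-j+1)}\le\Big(\frac en\Big)^j,$$
because the geometric mean of the factors in the denominator is at least $(n!)^{1/n}\ge n/e$. Each outcome is thus at most $e^j$ times as likely as under independent uniform draws.

Whether all links in an index set $S$ are satisfied depends on $2|S|$ permutation values. Under independent draws, this event has probability $\prod_{i\in S}p_i$. Its actual probability is therefore at most $e^{2|S|}\prod_{i\in S}p_i$.

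Let $t=\lceil K/(1-2\eta)\rceil\ge K$. Sum over all $S$ of size $t$, and use (9) and $t!\ge(t/e)^t$. The probability that the fixed labeling satisfies at least $t$ links is at most
$$e^{2t}\,\frac{\big(\sum_ip_i\big)^t}{t!}\le\Big(\frac{e^3\gamma MK}{2t}\Big)^t\le\Big(\frac{q^{-(1-2\eta)}}2\Big)^t\le2^{-K}q^{-K}.$$
The second inequality uses $t\ge K$ and $e^3M\le q^\eta$.

There are at most $q^K$ labelings, and $K\ge8$. With probability at least $1-2^{-8}>0.99$, every labeling therefore satisfies at most $t-1<K/(1-2\eta)$ links. □
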